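# From Envelope to Regret: The Sharp Price of Dynamic Misspecification in Reciprocal-Acceptance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposer in a decentralized matching market must learn which candidates will accept, using a model that is only approximately right. Suppose the acceptance probabilities at attempt $n$ lie within $\eta_n$ of a $d$-dimensional logistic model. Fan et al. (2026) prove regret $\widetilde O\big(d\sqrt N+\sqrt{dN\sum_n\eta_n^2}+\sum_n\eta_n\big)$ in this setting. We determine how small the cost of the errors can be made. For fixed dimension and any number of adaptively chosen candidates, we obtain regret
$$(2+\epsilon)\sum_n\eta_n+\widetilde O\big(\epsilon^{-m/4}\sqrt N\big),$$
where $m=d-1$ if the proposer is told the envelope and $m=d$ if it is not. The coefficient of the errors depends on neither the dimension nor the logistic curvature. Matching lower bounds show that the constant 2 and both exponents are optimal. At coefficient exactly 2, the remaining regret is $\widetilde\Theta(N^{(m+2)/(m+4)})$. A second family of bounds covers growing dimension, and one of its members implies the earlier rate without knowledge of the envelope.

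## 1 Introduction

In decentralized matching, an agent may know how much it values a candidate without knowing whether that candidate will accept. Acceptance depends on the receiver's private alternatives, which change as the market evolves. Any fixed statistical model of acceptance is therefore misspecified, by an amount that varies over time.

Fan et al. (2026) study this problem with a logistic working model and an error envelope $\eta_n$. Their Logistic-UCB rule, calibrated with the envelope, satisfies
$$R_N\le\widetilde O\Big(\kappa^{3/2}d\sqrt N+\kappa^{3/2}\sqrt{dN\textstyle\sum_n\eta_n^2}+\sum_n\eta_n\Big),\tag{1}$$
where $1/\kappa$ is the smallest slope of the sigmoid over the admissible logits. An error of size $\eta$ at every attempt is thus charged about $\kappa^{3/2}\sqrt d\,\eta$ per attempt. The factor $\sqrt d$ also appears in the best linear-bandit bounds for large action sets (Foster et al., 2020; Liu et al., 2024). It is usually called optimal because of a lower bound of Lattimore et al. (2020).

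That lower bound concerns horizons at most exponential in $d$. It leaves open what an error must cost when the dimension is fixed and the number of attempts grows. We answer this question, including the order of the second term in the regret.

The paper makes three contributions.

- **The optimal coefficient.** Every coefficient above 2 is compatible with $\widetilde O(\sqrt N)$ additional regret, uniformly in the number of candidates. Every coefficient below 2 forces linear additional regret. We determine the transition up to a factor $\log N$.
- **The value of knowing the envelope.** Hiding the envelope changes the exponents by exactly one dimension.
- **A trade-off in growing dimension.** For every integer $k\ge1$, coefficient $3\kappa\sqrt{1+d/k}$ is attainable with additional regret $\widetilde O\big(\kappa\sqrt{d\binom{d+k}{k}N}\big)$. The case $k=1$ implies (1).

Appendix A discusses earlier work and the origin of the tools. Appendix B contains the formal statements and all proofs.

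## 2 Local Proposal Learning

### 2.1 A Proposal Problem with an Error Envelope

At attempt $n$, the proposer sees a finite set $A_n$ of candidates. Candidate $j$ has a context $x_{n,j}\in\mathbb R^d$, a known utility improvement $w_{n,j}\in(0,1]$, and an unknown acceptance probability $p_{n,j}$. The proposer approaches one candidate $J_n$ and observes whether it accepts. Regret is measured against the one-step oracle:
$$R_N=\sum_{n=1}^N\Big(\max_{j\in A_n}w_{n,j}p_{n,j}-w_{n,J_n}p_{n,J_n}\Big).$$

Let $\sigma(z)=1/(1+e^{-z})$. An *envelope* is a sequence $\zeta_n\in[0,1]$ such that, for a fixed reference parameter $\theta^\star$,
$$w_{n,j}\,\big|p_{n,j}-\sigma(x_{n,j}^\top\theta^\star)\big|\le\zeta_n\qquad\text{for all }j\in A_n.\tag{2}$$
Write $Z_N=\sum_{n\le N}\zeta_n$. Under the assumption of Fan et al., one may take $\zeta_n=\min\{1,\eta_n\}$.

The envelope is *announced* if the proposer sees $\zeta_n$ before attempt $n$, as in their analysis. It is *hidden* if the proposer never sees it. Throughout,
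$$m=d-1\ \text{ for an announced envelope},\qquad m=d\ \text{ for a hidden envelope}.$$

### 2.2 How Much Must an Error Cost? The Regret Frontier

For a coefficient $\Lambda\ge0$, define the *overhead*
$$\mathsf O_N(\Lambda)=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\,[R_N-\Lambda Z_N].$$
It is the smallest additive term that can accompany $\Lambda Z_N$ in an expected-regret guarantee.

**Theorem (Informal).** *The overhead behaves as follows. The first three rows hold for fixed $d\ge2$ and fixed norm bounds.*

| Coefficient $\Lambda$ | Overhead $\mathsf O_N(\Lambda)$ |
|---|---|
| fixed $\Lambda<2$ | $\Theta(N)$ |
| $2$ | $\widetilde\Theta\big(N^{(m+2)/(m+4)}\big)$ |
| $2+\epsilon$, with $N^{-2/(m+4)}\le\epsilon\le1$ | $\widetilde\Theta\big(\epsilon^{-m/4}\sqrt N\big)$ |
| $6\kappa\le\Lambda\le\kappa\sqrt d$ | at most $e^{O(\kappa^2d\log\Lambda/\Lambda^2)}\,\widetilde O(\kappa\sqrt{dN})$, and at least of order $\min\{N,e^{\Omega(d/\Lambda^2)}\sqrt N\}$ |
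| $3\kappa\sqrt{d+1}$ | $\widetilde O(\kappa d\sqrt N)$ |

For the six-dimensional contexts of Fan et al., coefficient 2 has overhead $N^{7/9}$ with an announced envelope and $N^{4/5}$ with a hidden one, up to logarithms.

### 2.3 Whom Should the Proposer Test? Small Detectors

Suppose the proposer holds a forecast of all candidate values. A parameter matters only if it promises more than the best forecast, even after a deduction for error. We construct a small set of candidates on which every such parameter visibly contradicts the forecast. A minimax argument turns these sets into a policy.

Finding the set is a problem of convex approximation. With a hidden envelope, one approximates the graph of the best-value function, which has dimension $d$. With an announced envelope, a few of its level surfaces suffice, and these have dimension $d-1$.

## 3 Discussion

In fixed dimension, the long-run cost of misspecification is twice the cumulative envelope. Dimension and curvature affect only the lower-order term. Average regret therefore vanishes whenever $\sum_n\eta_n=o(N)$, whereas Fan et al. require $o(N/\log N)$. The amplification by $\sqrt d$ in earlier bounds is, up to logarithms, the price of keeping the lower-order term polynomial in $d$. Appendix C lists what remains open.

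## A Related Work

### A.1 Misspecified and Corrupted Bandits

For linear contextual bandits, Foster et al. (2020) obtain $\widetilde O\big(d\sqrt N+\sqrt{dN\sum_n\eta_n^2}\big)$ without knowing the errors. Liu et al. (2024) obtain $\widetilde O(d\sqrt N+\sqrt d\sum_n\eta_n)$ for a fixed action set. He et al. (2022) allow changing action sets and count only errors at the chosen actions, with coefficient $\widetilde O(d)$.

Constant coefficients are known when other costs are accepted. With at most $K$ candidates per attempt, EXP4 (Auer et al., 2002) over a net of parameters gives coefficient 2 and overhead $\widetilde O(\sqrt{KdN})$. In a noiseless query model with $s$-sparse parameters, Dong and Yang (2023) find an $O(\eta)$-optimal action using a number of queries that grows like $\eta^{-s}$. Our overhead at coefficient $2+\epsilon$ depends on neither $K$ nor the size of the errors.

Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that small coefficients require exponentially many queries in $d$. Proposition 5 transfers their construction to our setting.

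### A.2 Logistic Bandits

For correctly specified models, Faury et al. (2020) remove $\kappa$ from the leading regret term. Kim et al. (2026) allow corruption of the observed rewards, with a corruption coefficient of order $\kappa d$. We address the complementary question of removing $\kappa$ and $d$ from the coefficient of the envelope.

### A.3 Exploration and Convex Approximation

Our policy is an instance of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021), in the high-probability form of Foster et al. (2022). Its analysis uses inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The geometry draws on barycentric spanners (Awerbuch and Kleinberg, 2008), the approximation arguments of Dudley (1974) and Bronshtein and Ivanov (1975), and the tensor-power idea of Barvinok (2014). What we add is the scale-by-scale construction of detectors and the instances that match it.

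## B Theoretical Analysis of the Regret Frontier

### B.1 Overview of Theoretical Results

- **R1. Coefficient $2+\epsilon$.** Theorem 1 gives the high-probability upper bound.
- **R2. Optimality.** Theorem 2 determines the overhead near coefficient 2 in both information settings.
- **R3. Constant envelopes.** Corollary 3 gives a two-term expansion of the minimax regret.
- **R4. Growing dimension.** Theorem 4 and Proposition 5 describe larger coefficients.

### B.2 Formal Results

**Assumptions.** Every candidate satisfies $\|x_{n,j}\|_2\le L$, and $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$. Utility improvements with another upper bound are handled by rescaling.

The candidates, $p_n$ and $\zeta_n$ may depend arbitrarily on the past, subject to (2). Let $\mathcal F_{n-1}$ contain the past and these quantities. The proposer draws $J_n$ using what it has observed and fresh private randomness. Given $\mathcal F_{n-1}$ and $J_n$, the response $Y_n$ is Bernoulli with mean $p_{n,J_n}$.

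Fix $N\ge2$ and $\delta\in(0,1)$, and put
$$B=LS,\qquad\kappa=1/\sigma'(B)\ge4,\qquad H=d\log(1+2BN)+\log(2/\delta).$$

**Theorem 1 (R1: Regret with coefficient $2+\epsilon$).** *Let $d\ge2$ and $\epsilon\in(0,1]$. In each information setting there is a policy such that, with probability at least $1-\delta$,*
$$R_N\le(2+\epsilon)Z_N+C\,\epsilon^{-m/4}\sqrt{NH\log N}.$$
*The constant $C$ depends only on $d$ and $\kappa$.*

**Theorem 2 (R2: The frontier near coefficient 2).** *Let $d\ge2$, $B\ge1$ and $N\ge400$. The following hold in each information setting.*

*(a) If $0\le\Lambda<2$, then $\mathsf O_N(\Lambda)\ge(2-\Lambda)N/20$.*

*(b) For $\epsilon\in[0,1]$, let $F=\min\{\epsilon^{-m/4}\sqrt N,\ N^{(m+2)/(m+4)}\}$. There are $c,C>0$, depending only on $d$ and $B$, such that*
$$cF\le\mathsf O_N(2+\epsilon)\le CF\log N.$$

**Corollary 3 (R3: Two-term minimax regret).** *Under the conditions of Theorem 2, let $\eta\in[0,1/20]$ be known. Over instances with $|p_{n,j}-\sigma(x_{n,j}^\top\theta^\star)|\le\eta$ for all $n$ and $j$, the minimax expected regret is*
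$$2\eta N+\widetilde\Theta\Big(\sqrt N\,\big(1+\eta\sqrt N\big)^{\frac{d-1}{d+3}}\Big).$$
*The notation hides constants depending on $d$ and $B$, and one factor $\log N$.*

**Theorem 4 (R4: Explicit dependence on dimension).** *For all integers $d,k\ge1$, there is a policy for the hidden setting such that, with probability at least $1-\delta$,*
$$R_N\le3\kappa\sqrt{1+d/k}\,(Z_N+1)+1+23\kappa\sqrt{\tbinom{d+k}{k}NH\lceil\log_2N\rceil}.$$

For $k=1$ this is $\widetilde O(\kappa d\sqrt N)+O(\kappa\sqrt d\,Z_N)$. It implies (1), because $Z_N\le\sqrt{N\sum_n\eta_n^2}$.

For $6\kappa\le\Lambda\le\kappa\sqrt d$, take $k=\lceil18\kappa^2d/\Lambda^2\rceil$. The coefficient is then at most $\Lambda$, and $\binom{d+k}k\le(e(1+d/k))^k\le\Lambda^{2k}$. This gives the upper bound in the fourth row of the table.

**Proposition 5 (Exponential dependence on dimension is necessary).** *Let $B\ge1$ and $\Lambda\ge2$. In both information settings,*
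$$\mathsf O_N(\Lambda)\ge c\min\{N,\ e^{cd/\Lambda^2}\sqrt N\}$$
*for an absolute constant $c>0$.*

### B.3 Proofs

**External results.** Besides standard concentration and information inequalities, we use four theorems.

1. *Minimax (Sion, 1958).* Suppose a continuous function is convex in a variable from a convex Euclidean set and affine in a variable from a finite simplex. Then the infimum over the first and the maximum over the second can be exchanged.
2. *Helly.* A finite family of convex subsets of $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.
3. *Dudley (1974).* Let $P$ be a nonempty compact convex subset of a ball of radius $R$ in $\mathbb R^d$, and let $t\in(0,1]$. Some intersection of at most $C(d,R)\,t^{-(d-1)/2}$ closed halfspaces contains $P$ and lies within distance $t$ of $P$. (If $P$ has no interior, apply the usual statement to its $t/2$-neighborhood.)
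4. *Kiefer and Wolfowitz (1960).* For a linear space of dimension at most $D$ of real functions on a finite set, there is a distribution $\nu$ such that $\max_jh_j^2\le D\sum_j\nu_jh_j^2$ for every $h$ in the space.

**Detectors.** Consider one attempt and drop the index $n$. Write
$$f_\theta(j)=w_j\sigma(x_j^\top\theta),\qquad V(\theta)=\max_jf_\theta(j),$$
and let $a_\theta$ be a maximizer. Fix $\Lambda\ge2$ and put $\lambda=\Lambda-1$. Let $\mathcal Z$ be $[0,1]$ in the hidden setting and a single point of $[0,1]$ in the announced setting.

A *forecast* is a vector $v$ with $0\le v_j\le w_j$. Put $v^*=\max_jv_j$. For $(\theta,\zeta)\in\Theta\times\mathcal Z$, define the cost, the shortfall and the signal by
$$c_j=v^*-v_j,\qquad\Delta=V(\theta)-\lambda\zeta-v^*,\qquad s_j=\big(|f_\theta(j)-v_j|-\zeta\big)_+.$$
Call the pair $(\theta,\zeta)$ *active* if $\Delta>1/N$. A *detector* is a nonnegative vector $\omega$ such that
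$$\sum_j\omega_j\frac{s_j^2}{(c_j+\Delta)^2}\ge1\qquad\text{for every active pair}.\tag{3}$$
Its *mass* is $\sum_j\omega_j$.

**Lemma 6 (From detectors to regret).** *Fix an information setting and $\Gamma\ge1$. Suppose that a detector of mass at most $\Gamma$ exists for every candidate set, forecast and admissible $\mathcal Z$. Then there is a policy such that, with probability at least $1-\delta$,*
$$R_n\le\Lambda(Z_n+1)+1+8\sqrt{\Gamma HN}\qquad\text{for all }n\le N.$$

*Proof.* **The policy.** Let $\Theta_0\subset\Theta$ be a $1/(LN)$-net with at most $(1+2BN)^d$ points. Put $\gamma=\sqrt{10\Gamma N/H}$ and $\zeta_n'=\min\{1,\zeta_n+1/N\}$. In the announced setting, use $\mathcal Z=\{\zeta_n'\}$ at attempt $n$.

A *model* is a triple $(\theta,\zeta,p)\in\Theta_0\times\mathcal Z\times[0,1]^A$ with $|w_jp_j-f_\theta(j)|\le\zeta$ for all $j$. For each $\theta$, the admissible pairs $(\zeta,p)$ form a nonempty polytope. Write $p_j(1)=p_j$ and $p_j(0)=1-p_j$.

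The policy maintains a strictly positive distribution $q=q_n$ on $\Theta_0$, initially uniform. At each attempt it chooses strictly positive distributions $\pi$ on $A$ and $q'(\cdot\mid j,y)$ on $\Theta_0$ such that every model satisfies
$$\Psi:=V(\theta)-\lambda\zeta-\sum_j\pi_jw_jp_j+\gamma\Bigg(\sum_{j,y}\pi_jp_j(y)\sqrt{\frac{q(\theta)}{q'(\theta\mid j,y)}}-1\Bigg)\le\frac1N+\frac{10\Gamma}\gamma.\tag{4}$$
It draws $J_n\sim\pi$ and sets $q_{n+1}=q'(\cdot\mid J_n,Y_n)$.

**Feasibility of (4).** The function $\Psi$ is affine in $(\zeta,p)$, so only the finitely many vertices of the polytopes matter. It is convex in the variables $\pi_j$ and $Q_{\theta jy}=\pi_jq'(\theta\mid j,y)$, because $\pi^{3/2}Q^{-1/2}$ is jointly convex. These variables range over a convex set. By the minimax theorem, it suffices to show that, for any mixture of models, the infimum of the average of $\Psi$ is at most $1/N+9\Gamma/\gamma$.

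Averaging conditionally on $\theta$ reduces the mixture to one model $(\theta,\zeta^\theta,p^\theta)$ for each $\theta$. If $\theta$ has zero mass, choose its model arbitrarily. Put $\bar p=\sum_\theta q(\theta)p^\theta$ and $v_j=w_j\bar p_j$. For $\upsilon>0$, set
$$q'(\theta\mid j,y)=q(\theta)\,\frac{p^\theta_j(y)+\upsilon}{\bar p_j(y)+\upsilon}.$$
Then
$$\sum_yp_j^\theta(y)\sqrt{\frac{q(\theta)}{q'(\theta\mid j,y)}}\le\sum_y\sqrt{p_j^\theta(y)\,(\bar p_j(y)+\upsilon)}.$$
As $\upsilon\to0$, the right side tends to $\sum_y\sqrt{p_j^\theta(y)\bar p_j(y)}\le1-\frac12(p_j^\theta-\bar p_j)^2$.

Put $e_j=v_j-w_jp_j^\theta$. We have $s_j\le|e_j|\le|p_j^\theta-\bar p_j|$ and $e_j\le1/\gamma+\gamma e_j^2/4$. Hence, for every $\theta$ and $\pi$,
$$\limsup_{\upsilon\to0}\Psi\le\Delta+\sum_j\pi_j\Big(c_j+e_j-\frac\gamma2e_j^2\Big)\le\Delta+\sum_j\pi_jc_j+\frac1\gamma-\frac\gamma4\sum_j\pi_js_j^2.\tag{5}$$

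Let $\omega$ be a detector for $v$, and let $\tau=4\Gamma/\gamma$. Give candidate $j$ probability $\frac{\omega_j}\Gamma\cdot\frac\tau{\tau+c_j}$, and add the remaining probability to a maximizer of $v$. Then $\sum_j\pi_jc_j\le\tau$. If $\Delta>\max\{\tau,1/N\}$, then (3) gives
$$\frac\gamma4\sum_j\pi_js_j^2\ge\sum_j\frac{\omega_js_j^2}{\tau+c_j}\ge\Delta\sum_j\frac{\omega_js_j^2}{(c_j+\Delta)^2}\ge\Delta.$$
In all cases, the right side of (5) is therefore at most $1/N+2\tau+1/\gamma\le1/N+9\Gamma/\gamma$. By continuity, $\pi$ can be made strictly positive at arbitrarily small cost. This proves feasibility. The slack in (4) also permits a measurable choice, namely the first feasible point in a fixed enumeration of rational points.

**Regret.** Let $\theta_0$ be a net point nearest to $\theta^\star$. Then $(\theta_0,\zeta_n',p_n)$ is a model at attempt $n$, and the oracle's value is at most $V(\theta_0)+\zeta_n'$. Put
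$$X_n=\sqrt{q_n(\theta_0)/q_{n+1}(\theta_0)},\qquad\bar X_n=\mathbb E[X_n\mid\mathcal F_{n-1}].$$
By (4), the conditional expected regret of attempt $n$ is at most
$$\Lambda\zeta_n'+1/N+10\Gamma/\gamma+\gamma(1-\bar X_n).$$

The product $\prod_{i\le n}X_i/\bar X_i$ is a nonnegative martingale with mean one, and $\prod_{i\le n}X_i\ge|\Theta_0|^{-1/2}$. By Ville's inequality, with probability at least $1-\delta/2$ and for all $n$,
$$\sum_{i\le n}(1-\bar X_i)\le-\sum_{i\le n}\log\bar X_i\le\tfrac12\log|\Theta_0|+\log(2/\delta)\le H.$$
By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, no $R_n$ exceeds the sum of its conditional expected increments by more than $\sqrt{NH/2}$. The claim follows because $2\sqrt{10}+1/\sqrt2<8$. ∎

Lemma 6 holds for all $n\le N$, so the horizon need not be known. Running epochs of length $2^i$ with confidence levels $\delta/(2i^2)$, $i\ge1$, preserves the coefficient $\Lambda$. It changes the other terms only by constant and logarithmic factors.

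**Scales and linearization.** Fix a forecast. Every active pair satisfies
$$r(\theta):=V(\theta)-v_{a_\theta}=\Delta+\lambda\zeta+c_{a_\theta}\in(1/N,1].$$
Its *scale* is the number $r\in\{1,\frac12,\frac14,\dots\}$ with $r/2<r(\theta)\le r$. At most $\lceil\log_2N\rceil$ scales occur. It suffices to satisfy (3) separately at each scale and add the resulting vectors.

Put $A^r=\{j:c_j\le r,\ w_j\ge r/2\}$. Since $w_{a_\theta}\ge V(\theta)\ge r(\theta)$, a pair of scale $r$ satisfies
$$a_\theta\in A^r,\qquad\zeta\le r/\lambda,\qquad c_j+\Delta\le2r\quad\text{for all }j\in A^r.\tag{6}$$

Extend $\sigma|_{[-B,B]}$ by its tangent lines to a bijection $\tilde\sigma$ of $\mathbb R$. Its slopes lie in $[1/\kappa,1/4]$. Hence
$$\ell_\theta(j):=w_j\big(x_j^\top\theta-\tilde\sigma^{-1}(v_j/w_j)\big)$$
is affine in $\theta$ and satisfies
$$4\,|f_\theta(j)-v_j|\le|\ell_\theta(j)|\le\kappa\,|f_\theta(j)-v_j|.\tag{7}$$

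**Lemma 7 (Thinning a maximum).** *Let $(h_j)$ be a finite nonempty family of $C^2$ functions on $\mathbb R^d$ with $\|\nabla h_j\|_2\le d$ and $\|\nabla^2h_j\|_{\rm op}\le d$. Let $h=\max_jh_j$, $U=[-2\kappa,2\kappa]^d$ and $t\in(0,1]$. Below, $C$ depends only on $d$ and $\kappa$.*

*(a) There is a set $T$ of at most $Ct^{-d/2}$ indices such that $\max_{j\in T}h_j\ge h-t$ on $U$.*

*(b) Suppose each $h_j$ has convex sublevel sets, and fix $z\in\mathbb R$. There is a set $T$ of at most $Ct^{-(d-1)/2}$ indices such that every $u\in U$ with $h(u)\ge z+t$ has $h_j(u)>z$ for some $j\in T$.*

*Proof.* (a) For $u\in U$, choose a maximizing index $j(u)$. Put $G(u)=\nabla h_{j(u)}(u)$ and $\Phi(u)=G(u)+2d\,u$. Let $u,u'\in U$ and $e=u-u'$. Taylor's theorem and $h_{j(u)}(u')\le h(u')$ give
$$h(u)\le h(u')+\langle G(u),e\rangle+\tfrac d2\|e\|^2,\qquad h_{j(u')}(u)\ge h(u')+\langle G(u'),e\rangle-\tfrac d2\|e\|^2.$$
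Subtracting, and using $\langle a,b\rangle\le\|a+b\|^2/4$, we get
$$h(u)-h_{j(u')}(u)\le\frac1d\big\langle G(u)-G(u')+d\,e,\ d\,e\big\rangle\le\frac{\|\Phi(u)-\Phi(u')\|^2}{4d}.$$
The set $\Phi(U)$ lies in a ball whose radius depends only on $d$ and $\kappa$. It therefore has a $2\sqrt{dt}$-net of at most $Ct^{-d/2}$ points of the form $\Phi(u')$. Let $T$ consist of the corresponding indices $j(u')$.

(b) Let $P=U\cap\bigcap_j\{h_j\le z\}$. If $P$ is empty, Helly's theorem gives at most $d+1$ indices whose sublevel sets have no common point in $U$. These indices suffice.

Otherwise, Dudley's theorem gives at most $Ct^{-(d-1)/2}$ closed halfspaces whose intersection contains $P$ and lies within distance $t/(2d)$ of $P$. For each such halfspace $W$, the convex sets $U$, $\mathbb R^d\setminus W$ and all $\{h_j\le z\}$ have empty intersection. By Helly's theorem, at most $d+1$ of the inequalities $h_j\le z$ already force a point of $U$ into $W$.

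Let $T$ collect these indices over all $W$. If $u\in U$ and $h_j(u)\le z$ for all $j\in T$, then $u$ is within distance $t/(2d)$ of $P$. Since $h$ is $d$-Lipschitz, $h(u)\le z+t/2$. ∎

**Proof of Theorem 1.** Take $\lambda=1+\epsilon$, and fix a forecast and a scale $r$. We construct a set $T\subset A^r$ of size at most $C\epsilon^{-m/2}$ such that each active pair of scale $r$ satisfies
$$s_j\ge(c_j+\Delta)/4\qquad\text{for some }j\in T.\tag{8}$$
Giving weight 16 to each member of $T$ and summing over scales yields a detector of mass at most $C\epsilon^{-m/2}\log N$. The theorem then follows from Lemma 6.

*Step 1: localization.* Among the vectors $w_jx_j$ with $j\in A^r$, choose a basis of their span with maximal volume. Let its indices be $j_1,\dots,j_{d'}$, where $d'\le d$. By Cramer's rule,
$$w_jx_j=\sum_{i\le d'}\xi_{ji}\,w_{j_i}x_{j_i},\qquad|\xi_{ji}|\le1,\qquad j\in A^r.$$
Put $j_1,\dots,j_{d'}$ into $T$. If $|f_\theta(j_i)-v_{j_i}|\ge2r$ for some $i$, then (6) gives $s_{j_i}\ge r$, and (8) holds.

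For each remaining pair, define $u_i(\theta)=\ell_\theta(j_i)/r$. Pad $u(\theta)$ and $\xi_j$ with zeros to dimension $d$. By (7), $u(\theta)\in U$. There are numbers $b_j$, independent of $\theta$, such that
$$w_jx_j^\top\theta=r\langle\xi_j,u(\theta)\rangle+b_j.$$

*Step 2: rescaling.* For $j\in A^r$, define
$$h_j(u)=\frac1r\bigg[w_j\,\sigma\Big(\frac{r\langle\xi_j,u\rangle+b_j}{w_j}\Big)+\frac{c_j}2-v^*\bigg].$$
The gradient is $\sigma'\xi_j$ and the Hessian is $(r/w_j)\sigma''\xi_j\xi_j^\top$. Since $r/w_j\le2$ and $|\sigma'|,|\sigma''|\le1/4$, both norms are at most $d$. Each $h_j$ is a monotone function of a linear form, so its sublevel sets are convex. Thus Lemma 7 applies, with constants independent of $r$.

We have $rh_j(u(\theta))=f_\theta(j)-v_j-c_j/2$. So (8) holds as soon as some $j\in T$ satisfies
$$rh_j(u(\theta))\ge\zeta+\Delta/4.\tag{9}$$
The candidate $a_\theta$ satisfies
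$$rh_{a_\theta}(u(\theta))=\zeta+y,\qquad y:=\Delta+\epsilon\zeta+c_{a_\theta}/2.$$
Here $\Delta\le y\le r$. Since $\epsilon\le1$, also $y\ge\epsilon\,r(\theta)/2>\epsilon r/4$.

*Step 3: hidden envelope.* Add to $T$ the set from Lemma 7(a) with $t=\epsilon/8$. It has at most $C\epsilon^{-d/2}$ members and does not depend on $\zeta$. One of them satisfies
$$rh_j(u(\theta))\ge\zeta+y-\epsilon r/8\ge\zeta+y/2,$$
which implies (9).

*Step 4: announced envelope.* Now all pairs share the same $\zeta$. For each $t\in\{1,\frac12,\dots\}$ with $t>\epsilon/8$, add to $T$ the set from Lemma 7(b) with level $z=\zeta/r+t/2$ and margin $t/2$. Since $d\ge2$, the sizes are bounded by a geometric sum of order $\epsilon^{-(d-1)/2}$.

For a given pair, choose the dyadic $t$ with $t\le y/r<2t$. Then $t>\epsilon/8$ and $h(u(\theta))\ge\zeta/r+t$. Hence some $j\in T$ satisfies
$$rh_j(u(\theta))>\zeta+rt/2\ge\zeta+y/4,$$
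which again implies (9). ∎

**Lemma 8 (A lower-bound template).** *Let $K\ge2$. Suppose we are given candidate types $(x_j,w_j)$, parameters $\theta_i\in\Theta$ and levels $\zeta^{(i)}\in[0,1]$, for $1\le i,j\le K$, and numbers $v$ and $\Delta>0$. Write $f_{ij}=f_{\theta_i}(j)$, and assume:*

1. *$f_{ii}=v+\Delta+\zeta^{(i)}$, and $|f_{ij}-v|\le\zeta^{(i)}$ for $j\ne i$;*
2. *$w_j\ge\frac12$, both $v/w_j$ and $(v+\Delta)/w_j$ lie in $[\frac14,\frac34]$, and $v+\Delta+2\zeta^{(j)}\le w_j$;*
3. *$N\Delta^2\le K/200$.*

*Then for every policy in the hidden setting, there are an index $i$ and an instance with constant envelope $\zeta^{(i)}$ such that*
$$\mathbb ER_N\ge2\zeta^{(i)}N+N\Delta/8.$$
*If all $\zeta^{(i)}$ are equal, the same holds in the announced setting.*

*Proof.* At every attempt, offer $M\ge8N/\Delta$ copies of each type. Let $\mathbb P_0$ be the law of the interaction when all candidates have value $w_jp_j=v$. Let $\mathbb P_i$ be the law when the copies of type $i$ instead have value $v+\Delta$. Let $N_i$ count proposals to type $i$.

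We first follow the argument of Auer et al. (2002). By condition 2, the chain rule and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac{64}3\Delta^2\,\mathbb E_0N_i.$$
Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_iN_i\le\frac NK+N\sqrt{\frac{32N\Delta^2}{3K}}\le\frac{3N}4.$$
Fix $i$ with $\mathbb E_iN_i\le3N/4$. Under $\mathbb P_i$, some copy of type $i$ is ever approached with probability at most $N/M$. Raise the value of that copy to $v+\Delta+2\zeta^{(i)}$. By conditions 1 and 2, the result is a valid instance with reference $\theta_i$ and envelope $\zeta^{(i)}$.

This instance can be coupled with $\mathbb P_i$ until the raised copy is first approached. The policy's expected total value is therefore at most $N(v+3\Delta/4)+N^2/M$. The oracle obtains $N(v+\Delta+2\zeta^{(i)})$, and $N^2/M\le N\Delta/8$. ∎

**Proof of Theorem 2.** *Upper bound.* Put $\epsilon_N=N^{-2/(m+4)}$. Apply Theorem 1 with $\max\{\epsilon,\epsilon_N\}$ in place of $\epsilon$ and with $\delta=1/N$. The failure event contributes at most 1 to the expectation. If $\epsilon<\epsilon_N$, the larger coefficient adds at most $\epsilon_NZ_N\le N^{(m+2)/(m+4)}$. This proves the upper bound in (b).

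For the lower bounds, rescale so that $L=1$ and $S\ge1$.

*Two types.* Take opposite unit vectors $x_1,x_2$, unit weights and $\theta_i=\rho x_i$. Choose $\rho\le1$ so that
$$\Delta:=\sigma(\rho)-\sigma(-\rho)=\frac1{10\sqrt N}.$$
For any $\zeta\in[0,1/20]$, Lemma 8 applies with $v=\sigma(-\rho)-\zeta$ and $\zeta^{(i)}=\zeta$. In both settings, and for every $N$, it gives
$$\mathbb ER_N\ge2\zeta N+\sqrt N/80.\tag{10}$$
Taking $\zeta=1/20$ proves (a).

*Many types.* Let $0<\zeta\le1/20$ and $0<\Delta\le\zeta/11$. Choose points $x_1,\dots,x_K$ at mutual distance at least $\sqrt{11\Delta/\zeta}$. Take them from the unit ball in the hidden setting and from the unit sphere in the announced setting. A volume argument allows
$$K\ge\max\{2,\ c_d(\zeta/\Delta)^{m/2}\}.$$
Put $\theta_i=\zeta x_i$ and
$$w_j=\big(2\sigma(\zeta\|x_j\|^2)\big)^{-1/2}\ \text{ (hidden)},\qquad w_j=1\ \text{ (announced)}.$$
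From $|\sigma(z)-\frac12|\le|z|/4$ we obtain
$$w_j\in[1-\zeta/4,\,1],\qquad|f_{ij}-\tfrac12|\le\zeta/2,\qquad f_{ii}\in[\tfrac12,\ \tfrac12+\zeta/4].\tag{11}$$
We claim that
$$f_{ii}-f_{ij}\ge\zeta\|x_i-x_j\|^2/11\ge\Delta\qquad(j\ne i).\tag{12}$$

Consider first the hidden weights. Let $\psi=\log\sigma$, $a=\|x_i\|^2$, $b=\|x_j\|^2$ and $t=\|x_i-x_j\|$. Then
$$\log f_{ii}-\log f_{ij}=\frac{\psi(\zeta a)+\psi(\zeta b)}2-\psi\Big(\zeta\,\frac{a+b-t^2}2\Big).$$
On $[-\zeta,\zeta]$ we have $\psi'\ge0.48$ and $|\psi''|\le1/4$. Also $|a-b|\le2t$. Comparing both terms with $\psi(\zeta(a+b)/2)$ shows that the right side is at least
$$0.24\,\zeta t^2-\zeta^2(a-b)^2/32\ge\zeta t^2/5.$$
Since $f_{ii}-f_{ij}\ge f_{ij}\log(f_{ii}/f_{ij})$ and $f_{ij}\ge0.475$, (12) follows. On the sphere, the hidden weights are a common constant at most 1. Replacing that constant by 1 can only increase $f_{ii}-f_{ij}$, so (12) also holds in the announced setting.

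Now set
$$v=\max_if_{ii}-\zeta-\Delta,\qquad\zeta^{(i)}=f_{ii}-v-\Delta\in[3\zeta/4,\ \zeta].$$
On the sphere, every $\zeta^{(i)}$ equals $\zeta$. By (11) and (12), $v\le f_{ij}\le v+\zeta^{(i)}$ for $j\ne i$. This verifies condition 1 of Lemma 8. Condition 2 follows from (11) and $0.4\le v\le v+\Delta\le\frac12$.

Given $Q\in[1,\sqrt N/20]$, choose
$$\zeta=Q/\sqrt N,\qquad\Delta=c_1Q^{m/(m+4)}/\sqrt N,$$
where $c_1=\min\{1/11,\sqrt{c_d/200}\}$. Then $\Delta\le\zeta/11$ and $K\ge c_dQ^{2m/(m+4)}\ge200N\Delta^2$, which is condition 3. With $c_2=c_1/8$, Lemma 8 gives an instance with
$$Z_N\le Q\sqrt N,\qquad\mathbb ER_N\ge2Z_N+c_2\sqrt N\,Q^{m/(m+4)}.\tag{13}$$

*Choice of $Q$.* If $\epsilon\le c_2/2$, take
$$Q=\min\big\{(c_2/(2\epsilon))^{(m+4)/4},\ \sqrt N/20\big\}.$$
Then $\epsilon Q\le\frac{c_2}2Q^{m/(m+4)}$, so (13) gives
$$\mathbb E[R_N-(2+\epsilon)Z_N]\ge\tfrac{c_2}2\sqrt N\,Q^{m/(m+4)}\ge cF.$$
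If $\epsilon>c_2/2$, then $F=O(\sqrt N)$, and (10) with $\zeta=0$ suffices. ∎

**Proof of Corollary 3.** Let $m=d-1$ and $Q=\eta\sqrt N$. For the upper bound, apply Theorem 1 with $\zeta_n=\eta$, $\delta=1/N$ and $\epsilon=(1+Q)^{-4/(m+4)}$. Both $\epsilon\eta N$ and $\epsilon^{-m/4}\sqrt N$ are at most $\sqrt N(1+Q)^{m/(m+4)}$.

For the lower bound, use (13) if $Q\ge1$ and (10) otherwise, with $\zeta=\eta$. These announced instances have $Z_N=\eta N$ and unit weights, so their probability errors are at most $\eta$. ∎

**Proof of Theorem 4.** Put $D=\binom{d+k}k$ and $\Lambda=3\kappa\sqrt{1+d/k}$. Since $(2D)^{1/(2k)}\le\sqrt{2e(1+d/k)}$ and $\kappa\ge4$, we have
$$\lambda=\Lambda-1\ge\kappa(2D)^{1/(2k)}.$$

Fix a forecast and a scale $r$. Each $\ell_\theta(j)^k$ is a polynomial of degree at most $k$ in $\theta$. The functions $j\mapsto\ell_\theta(j)^k$ on $A^r$ therefore span a space of dimension at most $D$. Let $\nu$ be its Kiefer–Wolfowitz distribution.

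For an active pair of scale $r$, put
$$M=\max_{j\in A^r}|\ell_\theta(j)|,\qquad t=M(2D)^{-1/(2k)},\qquad I=\{j\in A^r:|\ell_\theta(j)|>t\}.$$
Applying (7) at $a_\theta$ gives $M\ge2r$. The choice of $\nu$ gives
$$M^{2k-2}\sum_{j\in I}\nu_j\ell_\theta(j)^2\ge\sum_{j\in I}\nu_j\ell_\theta(j)^{2k}\ge\frac{M^{2k}}D-t^{2k}=\frac{M^{2k}}{2D}.$$
By (6), $\zeta\le r/\lambda\le t/(2\kappa)$. So (7) gives $s_j\ge|\ell_\theta(j)|/(2\kappa)$ for $j\in I$. Using (6) again,
$$\sum_j\nu_j\frac{s_j^2}{(c_j+\Delta)^2}\ge\frac1{4r^2}\cdot\frac1{4\kappa^2}\cdot\frac{M^2}{2D}\ge\frac1{8\kappa^2D}.$$
Summing the vectors $8\kappa^2D\nu$ over scales gives a detector of mass at most $8\kappa^2D\lceil\log_2N\rceil$. It does not depend on $\zeta$. Lemma 6 and $8\sqrt8<23$ complete the proof. ∎

**Proof of Proposition 5.** Rescale so that $L=1$ and $S\ge1$. Put $\alpha=1/(24\Lambda)$ and $K=\lfloor e^{d\alpha^2/4}\rfloor$. If $K<2$, use (10) with $\zeta=0$.

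Otherwise, draw $K$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has $|x_i^\top x_j|>\alpha$ with probability at most $2e^{-d\alpha^2/2}$. By a union bound, some draw has $|x_i^\top x_j|\le\alpha$ for all $i\ne j$. Use these vectors with unit weights, and set
$$\rho=\min\{1,\tfrac14\sqrt{K/N}\},\quad\theta_i=\rho x_i,\quad v=\tfrac12,\quad\zeta^{(i)}=\frac{\rho\alpha}4,\quad\Delta=\sigma(\rho)-\frac12-\frac{\rho\alpha}4.$$
Then $\rho/6\le\Delta\le\rho/4$, and the three conditions of Lemma 8 hold. Therefore
$$\mathbb E[R_N-\Lambda Z_N]\ge N\rho\Big(\frac1{48}-\frac{\Lambda\alpha}4\Big)=\frac{N\rho}{96}.\qquad∎$$

## C Limitations and Future Directions

### C.1 Limitations

The guarantees are statistical. The policy is randomized, and condition (4) is a convex feasibility problem of size exponential in $d$. We make no new claim about Logistic-UCB itself.

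The constant in Theorem 1 grows at least exponentially in $d$, as Proposition 5 requires. The $\sqrt N$ terms also depend on $\kappa$, so they do not supersede the curvature-free bounds for correctly specified models.

The lower bounds use large candidate sets. When candidate sets are small, the EXP4 bound in Appendix A.1 can be better. As in Fan et al. (2026), the benchmark is the one-step oracle, and no conclusion about market-wide welfare or stability follows.

### C.2 Future Directions

A factor $\log N$ separates the bounds in Theorem 2. A factor $\kappa^2\log\Lambda$ separates the exponents in the high-dimensional regime. It also remains open whether the frontier can be attained with a curvature-free leading term in the overhead.
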